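# On lower bounds for the posterior convergence rate of linear functionals of a Gaussian signal under an arbitrary prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Gaussian white noise model, one conjugate prior is known to give the posterior rate $n^{-(2\beta-1)/(2\beta)}$ for all linear functionals with bounded coefficients, uniformly over a Sobolev class of smoothness $\beta>1/2$. We exhibit classes on which one estimator of the signal attains, for all these functionals, the minimax rate of the hardest one, while every posterior loses a power of $n$. The prior may depend on $n$ and may put its mass outside the class, but it may not depend on the functional. On a compact class of nonnegative signals the minimax rate is $(\log n/n)^{(2\beta-1)/(2\beta)}$, and the best posterior rate is exactly $(\sqrt{\log n}/n)^{(2\beta-1)/(2\beta+1/2)}$. This lower bound also holds for posterior means and penalized least squares estimators. For each $0<d<1/(4\beta-1)$ we further construct a compact, convex and symmetric class on which a conjugate posterior mean attains the minimax rate $n^{-(2\beta-1)/(2\beta)}$, while the best rate of a posterior distribution is exactly $n^{-(2\beta-1)/(2\beta+d)}$.

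*Keywords:* Linear functional; Lower bound; Minimax risk; Plug-in estimator; Posterior convergence rate.

## 1 Introduction

Let the data $X=(X_1,X_2,\dots)$ follow the sequence version of the white noise model,

$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N, \tag{1}$$

with independent standard normal $\xi_i$, an unknown signal $\theta$, and $n\to\infty$. The quantities of interest are the functionals

$$\Phi_b(\theta)=\sum_{i}b_i\theta_i,\qquad b\in B=[-1,1]^{\mathbb N}.$$

If the $\theta_i$ are Fourier coefficients of a function, this family includes, up to a constant factor, the point values of the function and of its images under filters with bounded gain. Rates refer to squared errors throughout.

Babenko and Belitser (2009) considered the Sobolev class $\Theta_\beta(Q)=\{\theta:\sum_i i^{2\beta}\theta_i^2\le Q\}$ with $\beta>1/2$. They gave a family of Gaussian priors for which the Bayes estimator of $\Phi_b$ (their Theorem 1) and the posterior of $\Phi_b$ (their Theorem 2) converge at the rate $r_n(\beta)=n^{-(2\beta-1)/(2\beta)}$. This is the minimax rate of the hardest $b\in B$, which is what we mean by the minimax rate below. Their priors may depend on $n$ and need not live on the class, but they do not involve $b$. Thus one posterior serves all the functionals. See Knapik et al. (2011) for an extension to inverse problems, and Li (1982) for the related minimax property of regularization over ellipsoids.

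How far does this extend beyond ellipsoids? One may hope that, with so much freedom in the prior, a posterior can do whatever a single plug-in estimator $\Phi_b(\hat\theta)$ can do. Complete class theorems do not settle the matter, because the supremum over $b$ is taken outside the expectation.

The negative results on rates that we know of restrict the prior or impose a second requirement. Li and Zhao (2002) treat fixed Gaussian priors supported on the Sobolev space, Arbel et al. (2013) a sieve prior, and Agapiou and Wang (2024) Gaussian priors over Besov classes. Bickel and Ritov (2003) show that plug-in efficiency for many functionals conflicts with the optimal global rate, whether or not the estimator is Bayesian. Hoffmann et al. (2015) allow arbitrary priors, but they bound the speed at which the posterior mass outside a ball vanishes, not the radius of the ball. Closest to our question is Section 4 of Ritov et al. (2014). There the posterior mean is shown to miss the parametric rate for some continuous linear functional when the prior is supported on the parameter set, a hyperrectangle. Ritov (2025) develops this theme, and stresses that he does not rule out imitating the frequentist estimators by artificial priors.

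In this note we rule out every prior that does not depend on $b$. Theorem 1 gives a class of known smoothness on which the analogues of both theorems of Babenko and Belitser fail, and it finds the best Bayesian rate up to a constant. Theorem 2 shows the same loss of exponent on the nonnegative part of the Sobolev classes, when two smoothness levels differing by more than $1/4$ are to be handled together. Theorem 3 gives a convex symmetric class on which a Bayes estimator is still rate minimax but no posterior is, again with the exact rate.

The lower bounds use one property of posteriors: moving the data tilts the posterior exponentially. The resulting monotonicity is classical (Karlin and Rubin, 1956; Brown, 1971). Random sign alternatives and second moment bounds come from minimax testing (Ingster and Suslina, 2003). The prior in Lemma 3 is a block spike and slab prior as in Hoffmann et al. (2015), with different odds.

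## 2 Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $\ell_2$ and $\ell_1$, and $x_I$ for the restriction of $x$ to $I\subset\mathbb N$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n$, $b$ or the signal.

A *rule* is a sequence of Markov kernels $\Pi_n(\cdot|X)$ with values in $\ell_2$. We denote a draw from it by $\vartheta$, and the joint law of $(X,\vartheta)$ under the signal $\theta$ by $P_\theta$. An estimator is a rule whose kernels are point masses. For $\Phi_b(\vartheta)$ to make sense, we require that $\sum_i b_i\vartheta_i$ converge in $P_0$-probability for all $n$ and $b\in B$. The same then holds under the equivalent measures $P_\theta$, $\theta\in\ell_2$. We often use the rescaled variables

$$Y=\sqrt n\,X,\qquad \mu=\sqrt n\,\vartheta .$$

A rule *has rate $r_n$ on* $\Theta\subset\ell_1$ if, for every $b\in B$ and every $M_n\to\infty$,

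$$\sup_{\theta\in\Theta}P_\theta\big(|\Phi_b(\vartheta)-\Phi_b(\theta)|>M_n\sqrt{r_n}\big)\to0 . \tag{2}$$

For a posterior this is the property in Theorem 2 of Babenko and Belitser (2009). Our lower bounds concern (2). Our upper bounds concern the risk

$$R_n(\Theta)=\sup_{\theta\in\Theta}\sup_{b\in B}E_\theta\big(\Phi_b(\vartheta)-\Phi_b(\theta)\big)^2 .$$

The bound $R_n(\Theta)=O(r_n)$ implies (2). By Jensen's inequality it passes from a posterior to its mean.

A *prior* is any sequence $\pi_n$ of probability measures on $\ell_2$ under which the series $\sum_i b_i\vartheta_i$, $b\in B$, converge in probability. Its posterior

$$\Pi_n(d\vartheta|x)\propto\exp\big(n\langle x,\vartheta\rangle-n\|\vartheta\|^2/2\big)\,\pi_n(d\vartheta)$$

is defined for $x$ outside a null set and is a rule. If $x,x'$ lie outside this null set and differ in finitely many coordinates, then

$$\Pi_n(d\vartheta|x')\propto e^{\,n\langle x'-x,\vartheta\rangle}\,\Pi_n(d\vartheta|x). \tag{3}$$

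Call a rule *monotone* if, for all $x,x'$ outside a null set that differ in finitely many coordinates,

$$\Pi_n\big(\langle x'-x,\vartheta\rangle>z\,\big|\,x'\big)\ \ge\ \Pi_n\big(\langle x'-x,\vartheta\rangle>z\,\big|\,x\big),\qquad z\in\mathbb R. \tag{4}$$

Tilting a distribution on the line by an increasing function makes it stochastically larger. Hence every posterior is monotone.

**Remark 1.** For an estimator, (4) says that $\langle x'-x,\hat\theta(x')-\hat\theta(x)\rangle\ge0$. Taking means in (4) shows that a posterior mean is monotone whenever it defines a rule. So is any measurable maximizer of $\langle X,\vartheta\rangle-\|\vartheta\|^2/2-\mathrm{pen}_n(\vartheta)$ over finitely supported $\vartheta$, as one sees by adding the optimality inequalities at $x$ and $x'$. The penalty need not be convex.

The first lemma shows that (2) is automatically uniform in $b$.

**Lemma 1.** *Let a rule have rate $r_n$ on $\Theta$, and put $\Delta=\vartheta-\theta$. Then, under $P_\theta$,*

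$$\Phi_b(\Delta)^2=O_P(r_n),\qquad \sum_{J\in\mathcal J}\Big(\sum_{i\in J}\Delta_i\Big)^2=O_P(r_n),$$

*uniformly over $\theta\in\Theta$, $b\in B$ and families $\mathcal J$ of disjoint finite subsets of $\mathbb N$. In particular, $\|\Delta\|^2=O_P(r_n)$.*

*Proof.* For fixed $n$ and $\theta$, the series $\sum_i b_i\Delta_i$ converges in probability uniformly in $b$. Otherwise there are $\varepsilon>0$, successive finite intervals $J_k$ and $b^{(k)}\in B$ with $P_\theta(|\sum_{J_k}b_i^{(k)}\Delta_i|>\varepsilon)>\varepsilon$, and the series diverges for a $b$ that equals $b^{(k)}$ on each $J_k$. Hence $b\mapsto\Phi_b(\Delta)$ is continuous in probability on $B$, which is compact and metrizable in the product topology.

Fix $\eta>0$. The sets

$$B_M=\big\{b:\ P_\theta(|\Phi_b(\Delta)|>M\sqrt{r_n})\le\eta\ \text{ for all }n\ge M,\ \theta\in\Theta\big\},\qquad M\in\mathbb N,$$

are closed, and by (2) they cover $B$. By Baire's theorem, some $B_M$ contains all $b$ whose first $l$ coordinates take certain prescribed values. Every $b\in B$ with $b_1=\dots=b_l=0$ is therefore a difference of two elements of $B_M$. Also $\Delta_1,\dots,\Delta_l$ are $O_P(\sqrt{r_n})$ by (2). So there is $M'$ with $P_\theta(|\Phi_b(\Delta)|>M'\sqrt{r_n})\le3\eta$ for all $b$, $\theta$ and $n\ge M'$.

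For finite $\mathcal J$, let $b$ equal an independent random sign on each $J\in\mathcal J$ and zero elsewhere. Let $V$ be the sum of squares in the statement. By the Paley–Zygmund inequality, $\Phi_b(\Delta)^2\ge V/4$ with conditional probability at least $3/16$ given $\Delta$. Thus $P_\theta(V>4M'^2r_n)\le16\eta$. Infinite families follow by monotone convergence. $\square$

## 3 Main results

Fix $\beta>1/2$ and $Q>0$. Our first class is

$$\Lambda_\beta(Q)=\Big\{\theta:\ \theta_i\ge0\text{ for all }i,\ \ \sum_i\big(|i-m|+\sqrt m\big)^{2\beta}\theta_i^2\le Q\ \text{ for some }m\in\{0,1,2,\dots\}\Big\}.$$

Its elements are nonnegative spectral lines with Sobolev tails and an unknown position $m$. The value $m=0$ gives $\Theta_\beta^+(Q)$, the nonnegative part of $\Theta_\beta(Q)$. The term $\sqrt m$ makes the class compact in $\ell_1$. Put

$$\psi_n=\Big(\frac{\log n}{n}\Big)^{\frac{2\beta-1}{2\beta}},\qquad \bar\psi_n=\Big(\frac{\sqrt{\log n}}{n}\Big)^{\frac{2\beta-1}{2\beta+1/2}} .$$

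The next lemma is the main step. It says that a monotone rule which recovers weak nonnegative signals on a block must also react to slightly inflated noise on that block. Limits in it may be taken along a subsequence.

**Lemma 2.** *Let a monotone rule have rate $r_n$ on $\Theta$. Let a set $I\subset\mathbb N$ of size $K$ and numbers $a,s>0$ depend on $n$ in such a way that*

$$K\to\infty,\qquad s\le K^{-1/3},\qquad a^2=o(s),\qquad nr_n=o(a^2K^2).$$

*Suppose that $\Theta$ contains all signals that vanish off $I$ and take values in $\{0,2a/\sqrt n\}$ on $I$. Put*

$$A_I=\Big\{\|\mu_I\|^2\le K/25,\ \ \Big|\sum_{i\in I}\mu_i\Big|\le aK\Big\}.$$

*Then there is a function $L_I\ge0$ of $X_I$ such that $E_0L_I=1$, $E_0L_I^2\le e^{3Ks^2}$ for large $n$, and $E_0L_I1_{A_I}\to0$.*

*Proof.* Let $\mathbf 1$ be the vector of ones on $I$. Draw $u$ uniformly from $\{-1,1\}^I$, and generate $(Y,\mu)$ under the signal $n^{-1/2}a(\mathbf 1+u)$. Put

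$$W=Y_I-a\mathbf 1=au+\xi_I,\qquad v=\mu_I-a\mathbf 1 .$$

By Lemma 1, applied conditionally on $u$, each of $\langle u,v-au\rangle$, $\langle\mathbf 1,v-au\rangle$ and $\|v-au\|$ is $o_P(aK)$. Therefore

$$\langle u,v\rangle=aK(1+o_P(1)),\qquad \langle\mathbf 1,v\rangle=o_P(aK),\qquad \|v\|=o_P(aK). \tag{5}$$

Given $(Y,\mu)$, the signs $u_i$ are independent with means $\bar u_i=\tanh(aW_i)$. So $\langle u-\bar u,v\rangle$ has conditional second moment at most $\|v\|^2$. Moreover,

$$\|\bar u-aW\|\le \frac{a^3}{3}\Big(\sum_{i\in I}W_i^6\Big)^{1/2}=O_P(a^3\sqrt K)=o_P(1).$$

It follows that $\langle u-aW,v\rangle=o_P(aK)$, and (5) gives

$$\langle W,v\rangle=K(1+o_P(1)). \tag{6}$$

Now define new data by $Y'_I=(1+s)W$ and $Y'=Y$ off $I$. Let $\mu'$ be the rescaled draw of the rule at $Y'$. The displacement is $h=Y'-Y=sW-a\mathbf 1$. By (5), (6), the bound $\langle W,\mathbf 1\rangle=O_P(\sqrt K)$ and the condition $a^2=o(s)$,

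$$\langle h,\mu\rangle=s\langle W,v\rangle+sa\langle W,\mathbf 1\rangle-a\langle\mathbf 1,v\rangle-a^2K=sK(1+o_P(1)).$$

The laws of $Y$ and $Y'$ are both absolutely continuous with respect to the law of $\xi$. We may thus apply (4), and we get $P(\langle h,\mu'\rangle>sK/2)\to1$.

On the other hand, $\|W\|\le2\sqrt K$ with probability tending to one. If this holds and $\mu'$ satisfies the inequalities defining $A_I$, then

$$\langle h,\mu'\rangle\le\tfrac25sK+a^2K<sK/2$$

for large $n$. So $\mu'$ satisfies them with probability tending to zero. This is the last assertion, with $L_I$ the density of the law of $Y'$ with respect to that of $\xi$.

It remains to bound $E_0L_I^2$. The $Y'_i$, $i\in I$, are independent, and each is distributed as $Z$ plus an independent standard normal variable. Here $Z=(1+s)a\epsilon+\sqrt{2s+s^2}\,\zeta$, with an independent random sign $\epsilon$ and standard normal $\zeta$. We have $Ee^{zZ}\le e^{wz^2/2}$ for all $z$, where $w=(1+s)^2a^2+2s+s^2=(2+o(1))s$. With independent copies $Z'$ and $\zeta'$,

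$$(E_0L_I^2)^{1/K}=Ee^{ZZ'}\le Ee^{wZ^2/2}=Ee^{\sqrt w\,Z\zeta'}\le Ee^{w^2\zeta'^2/2}=(1-w^2)^{-1/2}.$$

The right side is at most $e^{3s^2}$ for large $n$. $\square$

For the upper bounds we use two rules on a block $J$ of size $K$, each with its own threshold $t$.

(a) With $t=64\log n$, take the estimator $\vartheta_J=X_J\,1\{\sum_{i\in J}Y_i>\sqrt{Kt}\}$.

(b) With $t=24\sqrt{K\log n}$ and $\lambda=n/(n+1)$, take the posterior for a mixture of the point mass at zero and $\mathcal N(0,\mathrm{Id}_K)$. The prior odds in favour of the Gaussian component are $(1+n)^{K/2}e^{-\lambda(K+t)/2}$.

Define the error on the block by $e_J^2=\sup_{b\in B}E_\theta\big(\sum_{i\in J}b_i(\vartheta_i-\theta_i)\big)^2$.

**Lemma 3.** *Let $n^\varepsilon\le K\le n$ for a fixed $\varepsilon>0$, and let $\|\theta_J\|^2\le Q$. In case (a) assume also that $\theta_J$ is nonnegative. Then in both cases*

$$e_J\lesssim\sqrt K\,\min\big\{\|\theta_J\|,\sqrt{t/n}\big\}+n^{-2}.$$

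*Proof.* Put $y=\sqrt n\,\theta_J$. We have $\mu_J=SY_J$ in case (a) and $\mu_J=S(\lambda Y_J+\sqrt\lambda\,\zeta)$ in case (b), where $S\in\{0,1\}$ and $\zeta$ is a standard normal vector independent of $(Y,S)$. Separating noise from bias and using the Cauchy–Schwarz inequality gives

$$\sqrt n\,e_J\le2\sqrt K\,P(S=1)^{1/4}+\|y\|_1\big(P(S=0)^{1/2}+n^{-1}\big). \tag{7}$$

Let $z=\|y\|_1^2/K$ in case (a) and $z=\|y\|^2$ in case (b). In both cases $\|y\|_1\le\sqrt{Kz}$ and $z\le\|y\|^2\le nQ$. We claim that

$$P(S=1)=O(n^{-8})\ \text{ if }z\le t/4,\qquad P(S=0)=O(n^{-8})\ \text{ if }z\ge4t. \tag{8}$$

In case (a) this holds because $\sum_JY_i\sim\mathcal N(\sqrt{Kz},K)$.

In case (b) the posterior odds of $S=1$ are $\exp\{\lambda(\|Y_J\|^2-K-t)/2\}$. We use the bound $P(|\,\|\xi_J\|^2-K|>2\sqrt{Kx}+2x)\le2e^{-x}$ of Laurent and Massart (2000) with $x=8\log n$. Also, with probability $1-O(n^{-8})$,

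$$2|\langle y,\xi_J\rangle|\le8\sqrt{z\log n}\le z/2+32\log n .$$

Since $t/\log n\to\infty$, we get $|\,\|Y_J\|^2-K-z|\le z/2+t/4$ with probability $1-O(n^{-8})$. On this event, $\|Y_J\|^2-K-t$ is at most $-3t/8$ if $z\le t/4$, and at least $3t/4$ if $z\ge4t$. This proves (8).

By (7) and (8), $\sqrt n\,e_J$ is $O(\sqrt{Kz}+\sqrt Kn^{-2})$ if $z\le t/4$, is $O(\sqrt{Kt})$ if $t/4<z<4t$, and is $O(\sqrt K)$ if $z\ge4t$. Each case implies the assertion. $\square$

**Theorem 1.** *On $\Lambda_\beta(Q)$ the following hold.*

*(i) Some estimator has risk $R_n=O(\psi_n)$. Every rule with rate $r_n$ has $\liminf r_n/\psi_n>0$, even if (2) is required only for $b=(1,1,\dots)$.*

*(ii) Every monotone rule with rate $r_n$ has $\liminf r_n/\bar\psi_n>0$. In particular, this holds for the posterior of every prior.*

*(iii) The posterior of some prior has risk $R_n=O(\bar\psi_n)$.*

*Proof.* For an integer $K$, let $I_j=\{(j-1)K+1,\dots,jK\}$ and define $a>0$ by

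$$a^2K=c\,nK^{-2\beta},\qquad c=4^{-\beta-1}Q. \tag{9}$$

If $j\le K$ and $m=jK$, then $|i-m|+\sqrt m\le2K$ on $I_j$. So for $j\le K$ the class contains every signal supported on $I_j$ with values in $[0,2a/\sqrt n]$.

We start with (ii). Let $K_*=(n/\sqrt{\log n})^{1/(2\beta+1/2)}$, so that $\bar\psi_n=K_*^{1-2\beta}$. Suppose that $r_n=o(\bar\psi_n)$ along a subsequence. Along it, choose $K$ with $K/K_*\to\infty$ so slowly that $r_n=o(K^{1-2\beta})$. By (9), this means $nr_n=o(a^2K^2)$. Put $s=\sqrt{\log K/(12K)}$. Then

$$a^2K=c\sqrt{K\log n}\,(K_*/K)^{2\beta+1/2}=o(sK).$$

Thus Lemma 2 applies to $I_j$ for every choice of $j=j_n\le K$. Writing $L_j$ and $A_j$ for $L_{I_j}$ and $A_{I_j}$, we have

$$E_0L_j^2\le K^{1/4},\qquad \max_{j\le K}E_0L_j1_{A_j}\to0 .$$

Consider the event

$$G=\Big\{\|\mu\|^2\le a^2K^2,\ \ \max_{j\le K}\Big|\sum_{i\in I_j}\mu_i\Big|\le aK\Big\}.$$

Lemma 1 gives $P_0(G)\to1$. Under $P_0$ the $L_j$ are independent with mean one, so their average $\bar L$ has variance at most $K^{-3/4}$. Hence $E_0\bar L1_G\to1$.

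On $G$, however, at most $25a^2K$ of the events $A_1,\dots,A_K$ fail. By the Cauchy–Schwarz inequality,

$$E_0\bar L1_G\le o(1)+\frac1K\sum_{j\le K}E_0L_j1_{G\setminus A_j}\le o(1)+K^{1/8}\Big(\frac1K\sum_{j\le K}P_0(G\setminus A_j)\Big)^{1/2}\le o(1)+5aK^{1/8}.$$

This tends to zero because $a^2=o(s)$. The contradiction proves (ii).

For the lower bound in (i), take $K=\lceil C(n/\log n)^{1/(2\beta)}\rceil$, with $C$ so large that $a^2K\le\frac12\log K$ for large $n$. Mix the laws of the data uniformly over the signals $an^{-1/2}1_{I_j}$, $j\le K$. The chi-square divergence of this mixture from the law at zero is $(e^{a^2K}-1)/K\to0$. Each of these signals has $\sum_i\theta_i=\sqrt c\,K^{1/2-\beta}\asymp\sqrt{\psi_n}$. A rule with $r_n=o(\psi_n)$ along a subsequence would thus test zero against the mixture consistently, which is impossible.

For the upper bounds, use rule (a) with $K=\lceil(n/\log n)^{1/(2\beta)}\rceil$ in (i), and rule (b) with $K=\lceil K_*\rceil$ in (iii). In both cases $t/n\asymp K^{-2\beta}$. Apply the rule independently on $I_1,\dots,I_{2K}$ and set all later coordinates to zero. In case (b) this is the posterior of a product prior. By Minkowski's inequality it suffices to show that $\sum_je_{I_j}\lesssim K^{1/2-\beta}$.

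For $j\le2K$ we use Lemma 3, whose terms $n^{-2}$ add up to $O(1/n)$. For $j>2K$ we use $e_{I_j}\le\sqrt K\|\theta_{I_j}\|$. Let $m$ be a position for $\theta$ as in the definition of the class, and let $j_0=\lceil m/K\rceil$. Since $|i-m|\ge(|j-j_0|-1)K$ on $I_j$,

$$\sum_{|j-j_0|\ge2}\sqrt K\,\|\theta_{I_j}\|\le\sqrt{KQ}\,\Big(2\sum_{l\ge1}(lK)^{-2\beta}\Big)^{1/2}\lesssim K^{1/2-\beta}.$$

At most three blocks remain. Such a block contributes $O(\sqrt{Kt/n})=O(K^{1/2-\beta})$ if $j\le2K$. If $j>2K$, then $m\ge K^2$, so $\|\theta_{I_j}\|\le\sqrt Q\,K^{-\beta}$ and the same bound holds. $\square$

**Remark 2.** For $\beta=1$ the two rates are $n^{-1/2}$ and $n^{-2/5}$, up to logarithms. The estimator in (i) finds the line from the block sums, and it uses the other $K-1$ directions of a block only for estimation. By (4) and (6), a monotone rule that estimates in those directions must let their noise influence which block it selects. It therefore finds the line no sooner than a chi-square test does. This explains the denominator $2\beta+1/2$, which is familiar from nonparametric testing.

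The same obstruction appears within the Sobolev scale when the smoothness is unknown.

**Theorem 2.** *Let $\gamma>\beta+1/4$.*

*(i) Some estimator has $R_n(\Theta_\gamma^+(Q))=O(r_n(\gamma))$ and $R_n(\Theta_\beta^+(Q))=O(\psi_n)$.*

*(ii) If a monotone rule has rate $r_n(\gamma)$ on $\{0\}$ and rate $r_n$ on $\Theta_\beta^+(Q)$, then $\liminf n^{(2\beta-1)/(2\beta+1/2)}r_n>0$.*

*(iii) The posterior of some prior has $R_n(\Theta_\gamma^+(Q))=O(r_n(\gamma))$ and $R_n(\Theta_\beta^+(Q))=O(\bar\psi_n)$.*

*Proof.* Suppose that (ii) fails. Along a subsequence, choose $K$ with $K/n^{1/(2\beta+1/2)}\to\infty$ so slowly that $r_n=o(K^{1-2\beta})$ and $nK^{-2\beta}\to\infty$. Take $I=\{1,\dots,K\}$, $a$ as in (9) and $s=K^{-1/2}$. Lemma 2 gives $E_0L_I^2\le e^3$ and $E_0L_I1_{A_I}\to0$.

Under $P_0$, Lemma 1 shows that $\|\mu_I\|^2$ and $(\sum_I\mu_i)^2$ are $O_P(n^{1/(2\gamma)})=o_P(K)$. Since $a^2K\to\infty$, it follows that $P_0(A_I)\to1$. Then $E_0L_I1_{A_I}\ge1-e^{3/2}P_0(A_I^c)^{1/2}\to1$, a contradiction.

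For (i) and (iii), let $K_0\asymp n^{1/(2\gamma)}$ be a power of two. On the coordinates $i\le K_0$, use the observations in (i) and independent $\mathcal N(0,1)$ priors in (iii). By (7) with $S=1$, their error is $O(\sqrt{K_0/n})$. On the blocks $(K,2K]$, with $K\in[K_0,n]$ a power of two, use rule (a) or rule (b), respectively, and denote the threshold by $t_K$. Set the remaining coordinates to zero. For $\alpha\in\{\beta,\gamma\}$, Lemma 3 yields

$$R_n(\Theta_\alpha^+(Q))^{1/2}\lesssim\sqrt{K_0/n}+\sum_K\min\big\{K^{1/2-\alpha},\sqrt{Kt_K/n}\big\}+n^{1/2-\alpha}.$$

For $\alpha=\gamma$ this is $O(K_0^{1/2-\gamma})$, as required. For $\alpha=\beta$, the two geometric sequences in the minimum cross at a $K$ of the order used for the upper bounds in Theorem 1. This $K$ lies between $K_0$ and $n$ for large $n$. So the bound is $O(\sqrt{\psi_n})$ in case (a) and $O(\sqrt{\bar\psi_n})$ in case (b). $\square$

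The class $\Lambda_\beta(Q)$ is neither convex nor symmetric. We finally show that these two properties do not guarantee an optimal posterior.

Fix $0<d<1/(4\beta-1)$. For $k\ge1$ put $D_k=2^k$ and $N_k=\lceil D_k^{1+2d}\rceil$. Partition $\mathbb N$ into sets $F_k$ and $H_k$, $k\ge1$, with $|F_k|=N_k$ and $|H_k|=2^{N_k}$. Label the elements of $H_k$ by the sign vectors $\epsilon\in\{-1,1\}^{F_k}$, and define $U_k:\mathbb R^{F_k}\to\mathbb R^{H_k}$ by

$$(U_kx)_\epsilon=\sqrt{D_k}\,2^{-N_k}\langle\epsilon,x\rangle .$$

Khintchine's inequality and a direct computation give

$$\sqrt{D_k/3}\,\|x\|\le\|U_kx\|_1\le\sqrt{D_k}\,\|x\|,\qquad U_k^{\mathsf T}U_k=\rho_k\,\mathrm{Id},\quad \rho_k=D_k2^{-N_k}. \tag{10}$$

The class

$$\Gamma_{\beta,d}=\big\{\theta:\ \theta_{H_k}=U_k\theta_{F_k},\ \ \|\theta_{F_k}\|\le D_k^{-\beta},\ \ \|\theta_{F_k}\|_1\le N_k^{1/2-\beta}\ \text{ for all }k\big\}$$

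is convex, symmetric about zero and compact in $\ell_1$. With $\delta=1-d(4\beta-1)>0$, we have

$$N_k^{1-2\beta}\asymp D_k^{-2\beta+d+\delta}. \tag{11}$$

**Theorem 3.** *On $\Gamma_{\beta,d}$ the following hold.*

*(i) The posterior mean of some centered Gaussian prior has risk $R_n=O(r_n(\beta))$. Every rule with rate $r_n$ has $\liminf r_n/r_n(\beta)>0$, even if (2) is required only for one suitable $b\in B$.*

*(ii) If the posterior of any prior has rate $r_n$, then $\liminf n^{(2\beta-1)/(2\beta+d)}r_n>0$.*

*(iii) The posterior of some centered Gaussian prior has risk $R_n=O(n^{-(2\beta-1)/(2\beta+d)})$.*

*Proof.* We drop the index $k$ when it is clear, and we start with (ii). Let $D_*=n^{1/(2\beta+d)}$ and suppose that $r_n=o(D_*^{1-2\beta})$ along a subsequence. Choose $k$ so that $D/D_*\to\infty$, $D\le D_*\log n$ and $r_n=o(D^{1-2\beta})$. Put

$$T=nD^{-2\beta},\qquad a=(\log n)^{-1/2},\qquad p=\frac{T}{2Na^2}.$$

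Then $T\to\infty$, $T=o(D^d)$, $p\to0$, and

$$nr_n=o(TD),\qquad pa^2TD=\frac{T^2D}{2N}\to0. \tag{12}$$

Let $h$ be independent of $\xi$ and supported on $F$. Its coordinates there are independent, equal to $\pm a$ with probability $p/2$ each, and zero otherwise. With probability tending to one, $T/4\le\|h\|^2\le T$. In that case (11) gives $\|h\|_1^2\le T^2\log n=o(nN^{1-2\beta})$. So the signal $\theta^h$, equal to $n^{-1/2}(h,Uh)$ on $(F,H)$ and zero elsewhere, belongs to the class.

Let $\Pi$ and $\Pi'$ be the posteriors of the rescaled signal at the data $Y=\xi$ and $Y'=\xi+h$, and let $\mu$ and $\mu'$ be draws from them. Given $h$ as above, the law of $Y'$ is within total variation distance $\|Uh\|\le\sqrt{\rho T}=o(1)$ of the law of the rescaled data under $\theta^h$. Let $b=\operatorname{sign}(Uh)$ on $H$ and $b=0$ elsewhere. Lemma 1, applied conditionally on $h$, and (12) give

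$$\|\mu_F\|+\|\mu'_F\|=o_P(\sqrt{TD}),\qquad \langle b,\mu\rangle=o_P(\sqrt{TD}),\qquad \langle b,\mu'\rangle=\|Uh\|_1+o_P(\sqrt{TD}). \tag{13}$$

By (10), $\|Uh\|_1\ge\sqrt{TD/12}$ with probability tending to one. Hence the total variation distance between $\Pi$ and $\Pi'$ tends to one in probability. We now show that it also tends to zero.

Consider the random set

$$G=\Big\{x\in\ell_2:\ \|x_F\|^2\le TD,\ \ \max_{i\in F}|h_ix_i|\le1\Big\}.$$

If $\|x_F\|^2\le TD$, then at most $a^2TD$ indices $i\in F$ have $a|x_i|>1$. Given $(Y,\mu)$, each $h_i$ is nonzero with probability $p$. Given $(Y',\mu')$, Bayes' formula bounds this probability by $p\cosh(aY_i')/(1-p)$. The latter is $O_P(p)$ uniformly in $i\in F$, because $\max_F|Y_i'|=O_P(\sqrt{\log n})$. A union bound, together with (12) and (13), now shows that

$$\Pi(G)\to1,\qquad \Pi'(G)\to1\qquad\text{in probability}. \tag{14}$$

For a fixed $x$ with $\|x_F\|^2\le TD$, let $V=\sum h_ix_i$, where the sum runs over $i\in F$ with $a|x_i|\le1$. Then $\langle h,x\rangle=V$ whenever $x\in G$. We have $Ee^V\ge1$, and $\cosh(2z)-1\le3z^2$ for $|z|\le1$. Hence

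$$E(e^V-1)^2\le Ee^{2V}-1\le\exp(3pa^2TD)-1\to0 .$$

Since $h$ is independent of $\Pi$, it follows that

$$E\int_G\big|e^{\langle h,x\rangle}-1\big|\,\Pi(dx)\to0. \tag{15}$$

By (3), the measure $\Pi'(\cdot|G)$ has $\Pi$-density proportional to $e^{\langle h,x\rangle}1_G(x)$. So (14) and (15) imply that the total variation distance between $\Pi$ and $\Pi'$ tends to zero in probability. This contradiction proves (ii).

For the lower bound in (i), fix an element $f_k$ of each $F_k$. Let $b$ vanish on every $F_k$ and equal $\epsilon_{f_k}$ at the label $\epsilon$ of $H_k$. On the class, $\Phi_b(\theta)=\sum_k\sqrt{D_k}\,\theta_{f_k}$. Choose $k$ with $n^{1/(2\beta)}\le D<2n^{1/(2\beta)}$. Let $\theta_F$ have the single nonzero entry $D^{-\beta}$ at $f_k$, let $\theta_H=U\theta_F$, and let $\theta$ vanish elsewhere. By (11), $\theta$ is in the class for large $n$. As $n\|\theta\|^2\le2$, it cannot be tested consistently against zero, while $\Phi_b(\theta)^2\asymp r_n(\beta)$.

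For the upper bounds, fix a cutoff $D_*\ge1$ and make the blocks $F_k\cup H_k$ independent under the prior. Set the blocks with $D>D_*$ to zero. By (10), each of them has error at most $2D^{1/2-\beta}$. On the other blocks take $\vartheta_F\sim\mathcal N(0,\tau^2\mathrm{Id})$ and $\vartheta_H=gU\vartheta_F$, where

$$g=1,\ \ \tau^2=1\quad\text{if }N\le n^{1/(2\beta)};\qquad\quad g=\sqrt{N/D},\ \ \tau^{-2}=n(g-1)\quad\text{otherwise}.$$

The posterior of $\vartheta_F$ is Gaussian with covariance $\sigma^2\mathrm{Id}$ and mean $n\sigma^2(X_F+gU^{\mathsf T}X_H)$, where $\sigma^{-2}=\tau^{-2}+n(1+g^2\rho)$. Under $P_\theta$, this mean has expectation $n\sigma^2(1+g\rho)\theta_F$ and covariance $\tilde\sigma^2\mathrm{Id}$, where $\tilde\sigma^2=n\sigma^4(1+g^2\rho)\le\sigma^2$. The block contributes $\langle b_F+gU^{\mathsf T}b_H,\vartheta_F\rangle$ to $\Phi_b(\vartheta)$, and (10) gives

$$\|b_F+gU^{\mathsf T}b_H\|\le\sqrt N+g\sqrt D\le2\sqrt N .$$

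If $N\le n^{1/(2\beta)}$, then $\sigma^2\le1/n$ and the bias is at most $\sigma^2\|\theta_{F\cup H}\|_1\le2/n$. So the error on the block is $O(\sqrt{N/n})$, both for the posterior and for its mean.

If $N>n^{1/(2\beta)}$, then $\sigma^{-2}=ng(1+g\rho)$, and the expectation above equals $\theta_F/g$. There is then no bias on $H$, and the bias on $F$ is at most $N^{1/2-\beta}$. Also $\sigma^2\le1/(ng)$, and $\tilde\sigma^2\le2/(ng^2)$ because $g^2\rho=N2^{-N}\le1$. The variance of the contribution is therefore $O(D/n)$ for the posterior mean and $O(\sqrt{ND}/n)=O(D^{1+d}/n)$ for a posterior draw.

Adding the root mean square errors of the blocks and summing the geometric series, we obtain

$$R_n\lesssim r_n(\beta)+D_*^{1-2\beta}+\begin{cases}D_*/n&\text{for the posterior mean},\\ D_*^{1+d}/n&\text{for the posterior}.\end{cases}$$

The choice $D_*=n^{1/(2\beta)}$ gives (i), and $D_*=n^{1/(2\beta+d)}$ gives (iii). $\square$

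**Remark 3.** The optimal priors in Theorem 3 violate the linear constraints of the class, since they use $gU$ with $g>1$ in place of $U$. Thus the upper bounds use both liberties taken by Babenko and Belitser (2009): dependence on $n$ and mass outside the class. The lower bounds hold in spite of them.

**Remark 4.** Take any prior, subject in Theorem 2 to the condition at zero, and any rate faster than the bound in part (ii) of one of the theorems. Then (2) fails for a single $b\in B$ that does not change with $n$. This $b$ may depend on the prior. We make no claim about priors designed for one given functional, or about the smaller family of point evaluations alone.

## References

[1] Agapiou, S., Wang, S., 2024. Laplace priors and spatial inhomogeneity in Bayesian inverse problems. *Bernoulli* 30, 878–910.

[2] Arbel, J., Gayraud, G., Rousseau, J., 2013. Bayesian optimal adaptive estimation using a sieve prior. *Scand. J. Statist.* 40, 549–570.

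[3] Babenko, A., Belitser, E., 2009. On posterior pointwise convergence rate of a Gaussian signal under a conjugate prior. *Statist. Probab. Lett.* 79, 670–675.

[4] Bickel, P. J., Ritov, Y., 2003. Nonparametric estimators which can be "plugged-in". *Ann. Statist.* 31, 1033–1053.

[5] Brown, L. D., 1971. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

[6] Hoffmann, M., Rousseau, J., Schmidt-Hieber, J., 2015. On adaptive posterior concentration rates. *Ann. Statist.* 43, 2259–2295.

[7] Ingster, Yu. I., Suslina, I. A., 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

[8] Karlin, S., Rubin, H., 1956. The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27, 272–299.

[9] Knapik, B. T., van der Vaart, A. W., van Zanten, J. H., 2011. Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39, 2626–2657.

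[10] Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

[11] Li, K.-C., 1982. Minimaxity of the method of regularization on stochastic processes. *Ann. Statist.* 10, 937–942.

[12] Li, X., Zhao, L. H., 2002. Bayesian nonparametric point estimation under a conjugate prior. *Statist. Probab. Lett.* 58, 23–30.

[13] Ritov, Y., 2025. From Thomas Bayes to big data: on the feasibility of being a subjective Bayesian. arXiv:2508.01642.

[14] Ritov, Y., Bickel, P. J., Gamst, A. C., Kleijn, B. J. K., 2014. The Bayesian analysis of complex, high-dimensional models: can it be CODA? *Statist. Sci.* 29, 619–639.
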